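# Isotonic Hawkes Processes with Unknown Kernels and Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An Isotonic-Hawkes process passes a sum of decreasing triggering kernels through a monotone link function. We ask whether its intensity can be learned from one trajectory of length $T$ when the link and the kernels are all unknown, with no assumption on kernel smoothness, kernel decay, stability or mixing. For intensities bounded above and away from zero, the answer depends on the sign of the feedback. Up to logarithmic factors, and allowing links whose slope is polynomial in $T$, the minimax squared error is $T^{-1/2}$ for a self-exciting process, the same as for kernels supported in $(0,1]$. It is $T^{-1/5}$ for networks that also contain inhibited nodes. It does not tend to zero if a node may receive both excitation and inhibition. The main tool is an inequality showing that a self-exciting process spends little time on the steep parts of its own link.

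## 1. Introduction

Hawkes processes describe streams of events in which the past changes the rate of the future. A triggering kernel specifies how the influence of an event fades, and a link function converts the accumulated influence into a rate. In applications, neither is known.

Wang et al. (2016) proposed to replace the parametric link by a shape constraint. Their *Isotonic-Hawkes* process has an unknown monotone link and a given decreasing kernel, and they extend it to decreasing links and to networks. The model thus contains two monotone functions, of which only one is learned. Are the shape constraints enough when both are unknown?

There is reason to doubt it. A decreasing kernel need not be integrable, so every past event may matter and the argument of the link may be of order $T$. A steep link magnifies tiny errors in this argument. The process also generates its own covariates, and might steer them to where the link is steepest.

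We show that such steering determines the difficulty of learning. Inhibition can hold a process at a threshold, whereas excitation drives it away. Let $\Gamma$ be the slope of the link times the height of the kernel. Our contributions, up to powers of $\log(\Gamma T)$, are as follows.

- **Self-exciting processes** are learnable at rate $T^{-1/2}$, uniformly over all decreasing kernels. For $\Gamma\ge\sqrt T$ this is optimal even for bounded memory, so unbounded memory costs nothing. Excitatory networks are learnable at rate $T^{-2/5}$.
- **Networks with inhibited nodes** have minimax rate $\min\{(\Gamma/T)^{1/4},T^{-1/5}\}$, for every $\Gamma\ge1$.
- **Networks with inputs of mixed sign** have minimax error bounded away from zero once $\Gamma\ge\sqrt T$.
- **Self-exciting processes with arbitrary links**, possibly discontinuous, and with possibly unbounded kernels, are still uniformly learnable, at rate $T^{-1/3}$.

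These results are statistical. Our estimators search a finite family of models and do not run in polynomial time.

**Related work.** Wang et al. (2016) state an error bound of order $n^{-1/3}$, for $n$ events, for an efficient algorithm with a known kernel, bounded features and a Lipschitz link. We do not use that bound. We do use their observation that the argument of the link decreases between events.

Their method builds on the Isotron (Kalai & Sastry, 2009; Kakade et al., 2011), later sharpened by Hu et al. (2024). Rakhlin et al. (2015) prove that the same model is learnable from dependent data. The squared-error bounds in this line of work grow polynomially with the Lipschitz constant and the range of the index, so they are vacuous here.

Nonparametric guarantees for Hawkes kernels include Hansen et al. (2015), Donnet et al. (2020) and, closest to our setting, Sulem et al. (2024). They treat stationary processes whose kernels have a known bounded support, with a link that is known at least up to a shift. For unbounded memory, the nearest precedent is the $T^{-1/2}$ rate for renewal processes (Csiszár & Shields, 1996; Han et al., 2024). There the intensity depends on one past event, while here it depends on all of them.

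Several of our tools are standard. Lemma 2 follows Barron & Cover (1991) and Yang & Barron (1999). Lemma 3 uses a stratified form of Maurey's sampling argument (Makovoz, 1996). Lemma 5 is in the spirit of the chain argument of Erdős (1945). The lower bounds use Assouad's method (Tsybakov, 2009) and the van Trees inequality (Gill & Levit, 1995).

## 2. Preliminaries

Fix $0<a<b$ and a number of nodes $U$. Positive constants $c,C$ depend only on $a,b,U$, and $T$ exceeds such a constant. We write $\|f\|^2=\int_0^Tf_t^2\,dt$. Processes start with an empty history, and $N_T$ is the total number of events up to time $T$. See Brémaud (1981) for the following background.

**Thinning.** Suppose the intensities $\lambda^u_t\in[a,b]$ are predictable functionals of the history. Give each node an independent unit-rate Poisson process of *candidates* $(t,y)\in(0,\infty)\times(0,b]$, and accept a candidate of node $u$ when $y\le\lambda_t^u$. This constructs the process without any stability condition. Each $N^u$ contains a Poisson process of rate $a$ and is contained in one of rate $b$.

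**Likelihood.** Consider a node with intensity $\lambda$ and event times $t_i$, and put
$$\mathcal L_t(f)=\prod_{t_i\le t}f_{t_i}\,\exp\Big(-\int_0^tf_s\,ds\Big).$$
If $f$ is predictable and bounded away from $0$ and $\infty$, then $\mathcal L_t(f)/\mathcal L_t(\lambda)$ is a mean-one martingale. It is the likelihood ratio for replacing $\lambda$ by $f$. For $f$ with values in $[a,b]$, the divergence $\mathrm{KL}(f)=\mathbb E\log[\mathcal L_T(\lambda)/\mathcal L_T(f)]$ satisfies
$$\tfrac1{2b}\mathbb E\|f-\lambda\|^2\le \mathrm{KL}(f)\le\tfrac1{2a}\mathbb E\|f-\lambda\|^2.\tag{1}$$

## 3. Isotonic Hawkes Processes with Unknown Kernels

### 3.1. Model Formulation

**Definition 1.** *Let $\Gamma\ge1$, and consider intensities*
$$\lambda_t^u=g_u(Z^u_t),\qquad Z_t^u=\sum_{v=1}^U\ \sum_{s\in N^v,\ s<t}\kappa_{uv}(t-s),$$
*where $g_u:\mathbb R\to[a,b]$ is monotone and $\Gamma$-Lipschitz. A decreasing kernel is any nonincreasing function $(0,\infty)\to[0,1]$. We distinguish three nested classes.*

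- *$\mathcal E_U$ (excitation): all kernels are decreasing and all links are nondecreasing.*
- *$\mathcal I_U$ (inhibition allowed): all kernels are decreasing and each link is monotone in either direction.*
- *$\mathcal M_U$ (mixed signs): each kernel is a decreasing kernel or the negative of one.*

We call $Z^u$ the *index*. Baselines are absorbed in the links and weights in the kernels. The kernels need not be continuous or integrable, and they need not tend to zero. The pair $(g,\kappa)$ is not identifiable in general, so our target is the intensity.

### 3.2. Step Function Representation

Let $\Lambda=\log(\Gamma T)$ and $\eta=1/(\Gamma T^4)$. Choose an even integer $m\le T$, and set $h=1/m$ and $J=\lceil T/h\rceil$. A *cell* is a pair $(v,j)$ with $1\le j\le J$. Its *lag* is $jh$ and its feature is the count
$$X_{vj}(t)=N^v[t-jh,t).$$
Let $\mathcal F_m$ consist of the functionals $f_t=\tilde g\big(\sum_{v,j}\tilde w_{vj}X_{vj}(t)\big)$ with two properties:

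- The weights lie in $\eta\mathbb Z\cap[0,1]$, and at most $C\Lambda^3m$ of them are nonzero.
- The link $\tilde g$ is monotone on $\eta\mathbb Z_{\ge0}$, is constant beyond $T^2$, and takes values in $\{a+(b-a)ih:0\le i\le1/h\}$.

Counting cells, weights and jump locations gives $\log|\mathcal F_m|\le C\Lambda^4m$.

### 3.3. Overall Algorithm

Each node is treated separately. Given a finite family $\mathcal F$, use either
$$\hat\lambda\in\arg\max_{f\in\mathcal F}\mathcal L_T(f)\qquad\text{or}\qquad \hat\lambda_t=\frac{\sum_{f\in\mathcal F}\mathcal L_{t-}(f)f_t}{\sum_{f\in\mathcal F}\mathcal L_{t-}(f)}.\tag{2}$$
With $\mathcal F=\mathcal F_m$, the first rule returns a monotone link and nonincreasing kernels. The second is an online forecaster.

## 4. Theoretical Guarantees

The minimax error of a class $\mathcal C$ is
$$\varepsilon^*(\mathcal C)=\inf_{\hat\lambda}\ \sup_{\mathcal C}\ \frac1T\sum_{u=1}^U\mathbb E\|\hat\lambda^u-\lambda^u\|^2,$$
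where $\hat\lambda$ may use the whole trajectory on $[0,T]$. The notation $\tilde O$ hides constants and fixed powers of $\Lambda$.

**Notations.** Fix a model in $\mathcal I_U$ and a node $u$, and drop the label $u$. Set the kernels to zero beyond $T$, which changes nothing on $[0,T]$. Define
$$w_{vj}=\kappa_v(jh)-\kappa_v((j+1)h),\qquad \Delta_t(r)=|g(Z_t+r)-g(Z_t-r)|,\qquad k=\Big\lceil\frac{40\log T}{ah}\Big\rceil .$$
Thus $\Delta_t(r)$ bounds the effect at time $t$ of an index error of size $r$.

A triple $(L,W,\tau)$, with $W>0$ and $\tau\in h\mathbb Z$, is a *block* if some node $v$ has $n\ge k$ cells with lags in $(L,\tau]$ and weights $w_{vj}\ge W/n$. We call these cells its *witnesses*. When $L>0$, summing their weights gives $W\le\kappa_v(L)$.

The first two lemmas reduce learning to bounds on $\Delta_t$.

**Lemma 2.** *If the members of $\mathcal F$ are predictable with values in $[a,b]$, both estimators in (2) satisfy*
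$$\mathbb E\|\hat\lambda-\lambda\|^2\le C\Big(\log|\mathcal F|+\min_{f\in\mathcal F}\mathbb E\|f-\lambda\|^2\Big).$$

**Lemma 3 (Kernel compression).** *There are $f\in\mathcal F_m$ and at most $C\Lambda^3$ blocks $(L_i,W_i,\tau_i)$, with each $L_i\in[1,T]$ a power of two, such that*
$$\mathbb E\|f-\lambda\|^2\le ChT+C\sum_i\mathbb E\int_{\tau_i}^T\Delta_t(q_iW_i)^2\,dt,\qquad q_i=C\Lambda^5\Big(\frac{\sqrt{L_i}}m+\frac{L_i}{m^{3/2}}\Big).$$

The next three lemmas bound the time spent on steep parts of the link. They hold for every $q>0$, and they use neither the Lipschitz condition nor the bound on the kernels.

**Lemma 4.** *In $\mathcal I_U$, every block satisfies $\mathbb E\int_\tau^T\Delta_t(qW)\,dt\le C(q+h)T$.*

**Lemma 5.** *In $\mathcal E_U$, every block with $L\in[1,T]$ a power of two satisfies $\mathbb E\int_\tau^T\Delta_t(qW)\,dt\le C(q+h)T/\sqrt L$.*

**Lemma 6 (Self-excitation avoids steep regions).** *In $\mathcal E_1$, for every $L\in[1,T]$,*
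$$\mathbb E\int_0^T\Delta_t\big(q\kappa(L)\big)\,dt\le C(1+q)^2\,\frac TL\,\log^2T.$$

Lemma 6 is the central step. If the process lingered where its link is steep, then $n$ nearly undetectable interventions would produce $2^n$ trajectories. Self-excitation forces these trajectories to have different numbers of events. A window of length $L$ allows only $O(L)$ different counts, so $n=O(\log L)$.

These lemmas lead to our main result.

**Theorem 7.** *Let $\Gamma_*=\min\{\Gamma,T^{1/5}\}$.*

*(a) $\varepsilon^*(\mathcal E_1)=\tilde O(T^{-1/2})$. If $\Gamma\ge\sqrt T$, then $\varepsilon^*(\mathcal E_1)\ge cT^{-1/2}$, even for kernels supported in $(0,1]$.*

*(b) $\varepsilon^*(\mathcal E_U)=\tilde O(T^{-2/5})$.*

*(c) $\varepsilon^*(\mathcal I_U)=\tilde O\big((\Gamma_*/T)^{1/4}\big)$. If $U\ge4$, then $\varepsilon^*(\mathcal I_U)\ge c(\Gamma_*/T)^{1/4}/\log^6T$.*

*(d) If $U\ge3$ and $\Gamma\ge\sqrt T$, then $\varepsilon^*(\mathcal M_U)\ge c$.*

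*Both estimators in (2) attain the upper bounds.*

**Proof.** The lemmas are proved in Appendices A and B, and the lower bounds in Appendix C. By Lemmas 2 and 3, $\mathbb E\|\hat\lambda-\lambda\|^2$ is at most $\tilde O(m+T/m)$ plus $\tilde O(1)$ block terms. We bound those terms using $\Delta_t\le b$.

(a) Take $m\asymp\sqrt T$. If $L_i\le m$, then $q_i=\tilde O(\sqrt{L_i}/m)$, and Lemma 5 gives $\tilde O(T/m)$. If $L_i>m$, then $q_i=\tilde O(L_i/m^{3/2})$. Since $W_i\le\kappa(L_i)$, Lemma 6 gives $\tilde O(T/L_i+TL_i/m^3)$. All terms are $\tilde O(\sqrt T)$.

(b) Lemma 5 bounds every block term by $\tilde O(T/m+(T/m)^{3/2})$. Take $m\asymp T^{3/5}$.

(c) We have $q_i+h=\tilde O(T/m^{3/2})$ and $\Delta_t(q_iW_i)\le\min\{b,2\Gamma q_i\}$. Lemma 4 therefore bounds every block term by $\tilde O(\min\{T^2/m^{3/2},\Gamma T^3/m^3\})$. Take $m\asymp\Gamma_*^{1/4}T^{3/4}$. ∎

## 5. Extensions

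**Arbitrary links.** In part (a), the Lipschitz constant only sets the precision of the weights. It can be removed at some cost in the rate.

**Theorem 8.** *Consider all univariate processes with a nondecreasing link $g:\mathbb R\to[a,b]$ and a nonincreasing kernel $\kappa:(0,\infty)\to[0,\infty)$. The minimax error of this class is at most $CT^{-1/3}\log^CT$.*

The exponent stated by Wang et al. (2016) for a known kernel and a Lipschitz link is thus attainable with neither assumption. The proof is in Appendix D.

## 6. Conclusion

For bounded positive intensities, monotonicity of the link and the kernel can replace assumptions of smoothness, decay and stability. How well it does so depends on the sign of the feedback. Three exponents remain open: those for excitatory networks, for $\mathcal E_1$ with fixed $\Gamma$, and for the class in Theorem 8. We also do not know which of our rates can be attained in polynomial time.

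## A. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** For the online rule, $\mathcal L_t(\hat\lambda)=|\mathcal F|^{-1}\sum_f\mathcal L_t(f)$, because both sides evolve identically at and between events. Hence $\mathrm{KL}(\hat\lambda)\le\log|\mathcal F|+\mathrm{KL}(f)$ for every $f$, and (1) applies.

For maximum likelihood, put $M_f=\mathcal L_T(\sqrt{f\lambda})/\mathcal L_T(\lambda)$. Then $\mathbb EM_f=1$ and
$$2\log M_f=\log\frac{\mathcal L_T(f)}{\mathcal L_T(\lambda)}+\|\sqrt f-\sqrt\lambda\|^2.$$
Jensen's inequality gives $\mathbb E\log M_{\hat\lambda}\le\log|\mathcal F|$. Since $\mathcal L_T(\hat\lambda)\ge\mathcal L_T(f)$, we obtain $\mathbb E\|\hat\lambda^{1/2}-\lambda^{1/2}\|^2\le2\log|\mathcal F|+\mathrm{KL}(f)$. Now use (1) and the bound $b$ on the intensities. ∎

**Proof of Lemma 3.** The construction only needs $1/h\le m\le T$. Let $\mathcal A$ be the event that every subinterval of $[0,T]$ of length $x\ge1$ contains at most $Cx\log T$ events. By Poisson domination, $\mathbb P(\mathcal A^c)\le1/T$.

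*Step 1: rounding.* The sum $Z^h_t=\sum w_{vj}X_{vj}(t)$ is the index with every lag rounded up to a multiple of $h$. If $[t,t+h)$ contains no event, then
$$Z_{t+h}\le Z_t^h\le Z_t.\tag{3}$$
Round each $w_{vj}$ down to a multiple of $\eta$. This changes $Z^h_t$ by at most $J\eta N_T$.

*Step 2: grouping.* Keep the cells with lag at most $1$. For the others, write $\lfloor w_{vj}/\eta\rfloor$ in binary. A *layer* consists of the cells of one node whose lags lie in one dyadic band $(L,2L]$ and whose binary digit in one position $d$ is $1$. Each cell carries weight $2^d\eta$ in that layer. There are $O(\Lambda^2)$ layers.

Order each layer by lag and keep its first $k$ cells. Divide the rest into groups with ranks in $(n,2n]$, for $n=k,2k,4k,\dots$. For such a group, let $W=n2^d\eta$ and let $\tau$ be the lag of the cell of rank $n$. The first $n$ cells of the layer witness that $(L,W,\tau)$ is a block. In total there are $R=O(\Lambda^3)$ groups.

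*Step 3: sampling.* Cut each group into runs of $\lceil n/m\rceil$ consecutive cells, and cut again at multiples of $L/m$. This gives at most $2m$ strata. Each spans at most $L/m$ in lag, and each either is a single cell or has weight at most $2W/m$. Independently for each stratum, move all its weight to one of its cells, chosen uniformly.

Let $E_i(t)$ be the resulting change in the index from group $i$. It vanishes for $t\le\tau_i$, since all features in the group then equal $N^v[0,t)$.

Fix $t$ and a path in $\mathcal A$. Then $E_i(t)$ is a sum of independent centered terms. The term for stratum $I$ has range at most $2Wn_I/m$, where $n_I$ counts the events whose lag at time $t$ lies in the span of $I$. The spans are disjoint, so
$$\sum_I n_I^2\le\max_I n_I\sum_I n_I\le C\Lambda^2(1+L/m)L.$$
By Hoeffding's inequality and a union bound, $|E_i(t)|\le q_iW_i/(R+1)$ for all $i$, except with probability $C/T$.

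By Fubini's theorem, we can fix one outcome of the sampling for which these bounds fail on a set of times of expected length $O(1)$. Call the resulting index $\tilde Z$. It uses $O(1/h+\Lambda^2k+mR)=O(\Lambda^3m)$ cells. Its weights are multiples of $\eta$, and they sum to at most $1$ for each node.

*Step 4: the intensity.* Discard the paths outside $\mathcal A$, the exceptional times of Step 3, the times $t>T-h$, and the times with an event in $[t,t+h)$. The expected length discarded is $O(hT)$.

At any other time put $r=\max\{q_iW_i:\tau_i<t\}$, with $\max\emptyset=0$. By (3), both $Z_t$ and $Z_t^h+\sum_iE_i(t)$ lie in $[Z_{t+h}-r,Z_t+r]$. Therefore
$$|g(\tilde Z_t)-g(Z_t)|\le\Gamma J\eta N_T+|g(Z_t)-g(Z_{t+h})|+\Delta_t(r)+\Delta_{t+h}(r).\tag{4}$$
The first term is $O(T^{-1}\log T)$. The function $g(Z_t)$ is monotone between consecutive events, so the second term integrates to at most $bh(N_T+1)$. The squares of the last two terms give the sum in the lemma.

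Finally, $\tilde Z_t\le N_T\le T^2$ on $\mathcal A$. Rounding the values of $g$ produces a member of $\mathcal F_m$ and adds at most $bh$ to (4). ∎

## B. Proofs of Lemmas 4–6

Let $|dg|$ be the variation measure of $g$. It has mass at most $b$, and
$$\Delta_t(r)\le\int\mathbb I\big[|Z_t-\theta|\le r\big]\,|dg|(\theta).\tag{5}$$

Fix a block with $n$ witnesses at node $v$. For $t\in h\mathbb Z\cap[\tau,2T]$, consider the union over witnesses of the intervals $[t-jh,t-(j-1)h)$. It lies in $[0,t)$ and has length $nh$. Let $G_t$ be the event that it contains at least $anh/2$ events of $v$. By Poisson domination, $\mathbb P(G_t^c)\le e^{-anh/8}\le T^{-5}$. Hence all the $G_t$ hold except with probability $O(T^{-3})$.

The contribution of each such event to the index falls by at least $W/n$ between times $t$ and $t+2h$. On $G_t$, their total contribution therefore falls by at least $aWh/2$. We combine this with an elementary fact.

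(F) *If a nonincreasing function on an interval falls by at least $aWh/2$ across every subinterval $[t,t+2h]$ with $t\in h\mathbb Z$, then it stays within $qW$ of any given level for time at most $C(q+h)$.*

**Proof of Lemma 4.** The index is nonincreasing between events. When all the $G_t$ hold, (F) applies in each of the at most $N_T+1$ gaps of $[\tau,T]$. Take expectations and use (5). ∎

**Proof of Lemma 5.** Cover $(\tau,T]$ by $O(T/L)$ windows $(s,s+L/2]$. Witnesses have lags above $L$. So for grid points $t$ in a window, $G_t$ involves only events before $s$. Condition on a history up to $s$ for which these $G_t$ hold. The other histories contribute $O(T^{-2})$ in total.

For $x\in(0,L/2]$, the number $M$ of candidates in $(s,s+x)$ is Poisson with mean $Ubx$. Write $p_M(x)$ for its probability mass function. Given $M$, the candidates occur at times $s+x\upsilon_1<\dots<s+x\upsilon_M$. The joint law of the $\upsilon_i$, the node labels and the marks does not depend on $x$. Fix these variables, and let $\Phi_M(x)$ be the resulting value of $Z_{s+x}$.

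Increasing $x$ increases the lag from each candidate to every earlier candidate and every past event. Kernels are nonincreasing and nonnegative, and links are nondecreasing. By induction over the candidates, the accepted set can therefore only shrink.

It follows that $\Phi_M(x)$ is the contribution of the events up to $s$ plus a nonincreasing function of $x$. Thus (F) applies to $\Phi_M$, and for every $\theta$, conditionally on the history,
$$\int_0^{L/2}\mathbb P\big(|Z_{s+x}-\theta|\le qW\big)\,dx\le C(q+h)\sum_{M\ge0}\ \sup_{x\le L/2}p_M(x).$$
Terms with $M\le UbL/2$ are at most $C/\sqrt{M+1}$. For larger $M$ the supremum is attained at $x=L/2$, so those terms sum to at most $1$. The whole sum is $O(\sqrt L)$. Apply (5) and add the windows. ∎

**Proof of Lemma 6.** Put
$$r=q\kappa(L),\qquad d=\lceil2q\rceil,\qquad n=\lceil3\log_2T\rceil,\qquad p=1/(nd).$$
Fix a window $I=(s,s+L]$ and condition on the history up to $s$. Define the path functional $H_t=\int_s^t\Delta_x(r)\,dx$. It suffices to show that $\mathbb EH_{s+L}\le4(nd)^2+C$.

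*Step 1: interventions.* Flag each candidate in $I$ independently with probability $p$. For every $\beta\in\{-,+\}^n$ we construct a trajectory $N^\beta$, with index $Z^\beta$, from the same candidates and flags.

Call a candidate $(t,y)$ *free* for $\beta$ if it is flagged and
$$g(Z^\beta_t-r)<y\le g(Z_t^\beta+r).$$
The trajectory runs through $n$ stages, each ending at its $d$-th free candidate. Free candidates in stage $i$ are accepted exactly when $\beta_i=+$. All other candidates, including those after stage $n$, are accepted when $y\le g(Z_t^\beta)$. Say that $\beta$ *finishes* if it completes all $n$ stages in $I$.

*Step 2: finishing trajectories have different counts.* Suppose that $\beta\ne\beta'$ both finish. Let $i$ be the first position where they differ, say with $\beta_i=+$. The trajectories agree until stage $i$ begins.

Consider the period until one of them completes stage $i$. During it, $\beta$ accepts a flagged candidate when $y\le g(Z^\beta+r)$, and $\beta'$ accepts it when $y\le g(Z^{\beta'}-r)$. By induction, $N^\beta\supseteq N^{\beta'}$ and $Z^\beta\ge Z^{\beta'}$ throughout this period. A candidate that is free for either trajectory then satisfies
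$$g(Z^{\beta'}-r)<y\le g(Z^\beta+r),$$
so $\beta$ accepts it and $\beta'$ rejects it. At the end of the period, $\beta$ leads by at least $d$ events.

All lags within $I$ are at most $L$. So, for as long as the inclusion persists, $Z^\beta-Z^{\beta'}\ge d\kappa(L)\ge2r$. Any candidate accepted by $\beta'$ then has $y\le g(Z^{\beta'}+r)\le g(Z^\beta-r)$, and $\beta$ accepts it too. The inclusion therefore persists, and $N^\beta(I)>N^{\beta'}(I)$.

Each count lies between zero and the number of candidates in $I$. Hence
$$\sum_\beta\mathbb P(\beta\text{ finishes})\le1+bL.$$
Fix a $\beta$ that finishes with probability at most $(1+bL)2^{-n}$, and let $\mathbb Q$ be the law of $N^\beta$.

*Step 3: $H$ is small under $\mathbb Q$.* Let $\varsigma$ be the first time at which $H$ reaches $4(nd)^2$. Along $N^\beta$, the number $K_t$ of free candidates has compensator $pH_t$. So $\exp(-K_t+(1-e^{-1})pH_t)$ is a mean-one martingale. If $\varsigma\le s+L$ and $\beta$ does not finish, its value at $\varsigma$ is at least $\exp(-nd+4(1-e^{-1})nd)\ge e^n$. Therefore
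$$\mathbb Q(\varsigma\le s+L)\le(1+bL)2^{-n}+e^{-n}\le CT^{-2}.$$

*Step 4: return to the true law.* During a stage, $N^\beta$ has intensity $(1-p)g(Z_t)+p\,g(Z_t\pm r)$. Afterwards it has intensity $g(Z_t)$. Project onto the filtration generated by $N^\beta$. The resulting intensity $\tilde\lambda_t$ lies in $[a,b]$ and satisfies $|\tilde\lambda_t-\lambda_t|\le p\Delta_t(r)$, where $\lambda_t=g(Z_t)$.

Let $\rho=d\mathbb P/d\mathbb Q$, stopped at $\varsigma'=\min\{\varsigma,s+L\}$. With likelihoods started at $s$,
$$\rho^2=\frac{\mathcal L_{\varsigma'}(\lambda^2/\tilde\lambda)}{\mathcal L_{\varsigma'}(\tilde\lambda)}\,\exp\int_s^{\varsigma'}\frac{(\lambda_t-\tilde\lambda_t)^2}{\tilde\lambda_t}\,dt.$$
The first factor has $\mathbb Q$-mean one. The integral is at most $p^2(b/a)\cdot4(nd)^2=4b/a$. By Cauchy–Schwarz,
$$\mathbb P(\varsigma\le s+L)\le e^{2b/a}\,\mathbb Q(\varsigma\le s+L)^{1/2}\le C/T.$$
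Since $H_{s+L}\le bT$ always, the required bound follows. ∎

## C. Lower Bounds in Theorem 7

### C.1. Self-Excitation

Let $m=\lceil M\sqrt T\rceil$ for a large constant $M$, and divide $[1/5,2/5)$ into equal intervals $I_1,\dots,I_m$. For $\omega\in\{0,1\}^m$ define
$$\kappa_\omega(s)=\Big(1-\frac s5+\frac15\sum_j\omega_j\,\mathrm{dist}(s,I_j^c)\Big)\mathbb I[s\le1],\qquad g(z)=a+\min\big\{b-a,\sqrt T(z-\tfrac95)_+\big\}.$$
These models lie in $\mathcal E_1$ when $\Gamma\ge\sqrt T$.

The intensity depends on $\omega$ only when exactly two events have lags $s_1<s_2\le1$ and $|s_1+s_2-1|\le C/\sqrt T$. It then depends only on the bit $\omega_j$ for which $s_1\in I_j$. Let $d_j(t)\ge0$ be the change in intensity when this bit is switched on. The functions $d_j$ depend only on the path and have disjoint supports.

By Poisson domination, $\mathbb E\|d_j\|^2\le CT/(m\sqrt T)\le C/M$ under every $\omega$. For large $M$, (1) and Pinsker's inequality show that neighboring laws are within total variation $1/4$.

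Let $x_j$ be the center of $I_j$. Suppose that $[2i,2i+2)$ contains exactly two candidates, both with marks at most $a$, at times satisfying
$$t_1\in2i+[\tfrac12,1],\qquad 1-2x_j-(t_2-t_1)\in[1/m,2/m].$$
Whenever $|t-t_2-x_j|\le1/(20m)$, the index is then in the linear part of $g$, and $d_j(t)\ge\sqrt T/(100m)$. These events are independent over $i$, and each has probability at least $c/m$. Hence $\|d_j\|^2\ge c$ with probability at least $3/4$, under every $\omega$.

If $\omega,\omega'$ differ only in bit $j$, then on every path
$$\int_{\{d_j>0\}}\big[(\hat\lambda-\lambda^\omega)^2+(\hat\lambda-\lambda^{\omega'})^2\big]\,dt\ge\tfrac12\|d_j\|^2.$$
The measure $\mathbb P_\omega\wedge\mathbb P_{\omega'}$ gives mass at least $1/2$ to $\{\|d_j\|^2\ge c\}$. Summing over $j$ and averaging over $\omega$ yields $\mathbb E\|\hat\lambda-\lambda\|^2\ge cm$. This proves the lower bound in (a). ∎

### C.2. A Common Construction for (c) and (d)

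Both networks contain a *driver*, a *controller* that compensates for the driver, and an *observer* that influences no node. Only one kernel of the observer is unknown. Unused nodes are independent Poisson processes.

Choose $L\le T/2$ and $m$ with $\ell=L/(3m)\ge1/6$, and let $\varphi(x)=\sin(2\pi x)\,\mathbb I[0\le x\le1]$. The observer's kernel on the driver is
$$\kappa_0(s)+\frac1{60m}\sum_{j=0}^{m-1}\omega_j\,\varphi(s/\ell-3j),\qquad\omega\in[-1,1]^m.$$
Here $\kappa_0$ is a decreasing kernel with $-\kappa_0'\ge1/(eL)$ on $(0,L)$. The perturbation has slope at most $\pi/(10L)<1/(eL)$, so the sum is a decreasing kernel.

The observer's index is $S_t+\omega\cdot\xi_t$, where $S_t$ is the unperturbed index and
$$\xi_{t,j}=\frac{\zeta(t-3j\ell)}{60m},\qquad\zeta(x)=\sum_{s\in N^{\rm driver}}\varphi\big((x-s)/\ell\big).$$
We write $|\xi_t|$ for the Euclidean norm. Both drivers will have the following property.

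(D) *The variable $\zeta(x)$ depends only on candidates in $[x-2\ell,x]$. For $x\ge2\ell$ it is centered, and its variance is independent of $x$ and at least $c\ell^2$.*

Poisson domination gives $\mathbb E\zeta(x)^4\le C\ell^4$ for all $x$. For $t\ge T/2$, put $\sigma^2=\mathbb E|\xi_t|^2\asymp\ell^2/m$. Then $\mathbb E|\xi_s|^4\le C\sigma^4$ for all $s$. By the Paley–Zygmund and Markov inequalities, there are constants $c_1,K$ with
$$\mathbb P(\sigma/2\le|\xi_t|\le K\sigma)\ge c_1\qquad(t\ge T/2).\tag{6}$$

Suppose that $t\ge T/2$ and $|s-t|>2\ell$. Then the $m$ terms of $\xi_s\cdot\xi_t$ are orthogonal. Indeed, in a product of two different terms, the factor $\zeta$ with the largest argument is centered and independent of the other three. Hence $\mathbb E(\xi_s\cdot\xi_t)^2\le C\sigma^4/m$. The remaining pairs $(s,t)$ have measure $O(\ell T)=O(T^2/m)$, so
$$\int_{T/2}^T\int_0^T\mathbb E(\xi_s\cdot\xi_t)^2\,ds\,dt\le C\sigma^4T^2/m.\tag{7}$$

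Given $\theta$ and $\delta\ge4K\sigma$, give the observer a $C^1$ link that rises from $a$ to $b$ on $[\theta-\delta,\theta+\delta]$. Choose it with $0\le g'\le C/\delta$ everywhere and $g'\ge c/\delta$ within $3\delta/4$ of $\theta$. Draw the $\omega_j$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$\mathcal T=\{t\in[T/2,T]:|S_t-\theta|\le\delta/4,\ \sigma/2\le|\xi_t|\le K\sigma\},\qquad V=\mathbb E\int_{\mathcal T}dt,$$
$$Q=\mathbb E\int_{\mathcal T}\int_0^T\mathbb I\big[|S_s+\omega\cdot\xi_s-\theta|\le\delta\big](\xi_s\cdot\xi_t)^2\,ds\,dt.$$

**Lemma 9.** *Every estimator of the observer's intensity satisfies*
$$\mathbb E\|\hat\lambda-\lambda\|^2\ge\frac{c\,\sigma^4V^2}{\delta^2\sigma^2V+Q}.$$

**Proof.** We may assume $\hat\lambda\in[a,b]$. Condition on all other nodes, which are independent of $\omega$. Given $\omega$, the observer is then a Poisson process. Let $\psi$ be the gradient in $\omega$ of the log joint density of $\omega$ and the observer's events. Write $g'_t=g'(S_t+\omega\cdot\xi_t)$.

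The prior vanishes on the boundary of the cube, so integration by parts gives
$$\mathbb E\big[(\hat\lambda_t-\lambda_t)\,\xi_t\cdot\psi\big]=|\xi_t|^2\,\mathbb Eg_t'.$$
For $t\in\mathcal T$ this is at least $c\sigma^2/\delta$, because Chebyshev's inequality gives $\mathbb P(|\omega\cdot\xi_t|\le\delta/2)\ge3/4$. Adding the Fisher informations of the prior and the Poisson process gives
$$\mathbb E(\xi_t\cdot\psi)^2=\pi^2|\xi_t|^2+\mathbb E\int_0^T\frac{(g_s')^2}{\lambda_s}(\xi_s\cdot\xi_t)^2\,ds.$$
Integrate both identities over $\mathcal T$ and remove the conditioning. Cauchy–Schwarz yields
$$(c\sigma^2V/\delta)^2\le C\,\mathbb E\|\hat\lambda-\lambda\|^2\,(\sigma^2V+Q/\delta^2).\qquad∎$$

### C.3. Inhibition

Take
$$m=\lceil\Gamma_*^{1/4}T^{3/4}\rceil,\quad L=\frac T{2\log T},\quad\kappa_0(s)=e^{-s/L},\quad\delta=\frac{C_1}{\Gamma_*},\quad\gamma=\frac{b-a}3,$$
where $C_1$ is a large constant. Then $\ell\ge cT^{1/5}/\log T$.

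**The driver.** A fourth node, the *source*, is Poisson with rate $a$. The driver has kernel $(1-s/\ell)_+$ on the source and no other input. Write its index as $a\ell/2+\sqrt{a\ell}\,\Xi_t$. For $t\ge\ell$, the variable $\Xi_t$ has mean zero and variance $1/3$. Let the driver's rate $\lambda^{\rm driver}_t$ rise linearly from $a$ to $a+\gamma$ as $\Xi_t$ goes from $-2$ to $2$, and be constant outside this range.

The dependence range, centering and stationarity in (D) are immediate. For the variance, let
$$F=\mathbb E[\zeta(x)\mid\text{source}]=\int\varphi\big((x-s)/\ell\big)\lambda_s^{\rm driver}\,ds.$$
Add a source event at a time $y\in I=(x-\ell/2,x-\ell/4)$. This changes the integrand only for $s\in(y,x)$, where $\varphi\ge0$. Since $\mathbb P(|\Xi_s|\le1)\ge2/3$, it raises the mean rate there by at least $c/\sqrt\ell$. So it raises $\mathbb EF$ by at least $c\sqrt\ell$.

By the Mecke formula (Last & Penrose, 2017), the covariance of $F$ with the number of source events in $I$ equals $a$ times the integral of this increase over $y\in I$. The covariance is therefore at least $c\ell^{3/2}$. Cauchy–Schwarz gives $\operatorname{Var}\zeta(x)\ge\operatorname{Var}F\ge c\ell^2$, which proves (D). Consequently
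$$\sigma\asymp\frac{\Gamma_*^{-3/8}T^{-1/8}}{\log T},\qquad4K\sigma\le\delta,\qquad\frac{\sigma^2T}m\le\delta.\tag{8}$$

**The controller.** It has kernel $\kappa_0$ on the driver and on itself. Put $\rho=2a+2\gamma$ and write its index as $\rho L+D_t$. Its rate is $b$ for $D_t\le-b$, is $a$ for $D_t\ge b$, and is linear in between. This is the only decreasing link in the network.

The combined rate $\nu_t$ of the driver and the controller is at most $\rho-\gamma$ when $D_t\ge b$, and at least $\rho+\gamma$ when $D_t\le-b$. The process $D$ has drift $-D/L-\rho$ and unit jumps at rate $\nu$. Hence
$$\frac d{dt}\mathbb ED_t^2\le-\frac2L\mathbb ED_t^2-2\gamma\,\mathbb E|D_t|+C.$$
Since $D_0=-\rho L$ and $e^{-T/L}=T^{-2}$, this gives first $\mathbb ED_{T/2}^2\le CT$ and then $\int_{T/2}^T\mathbb E|D_t|\,dt\le CT$.

**The observer.** Let $B=(\log T)/a$. The observer's kernel on the controller is $\kappa_0(s)+(1-s/B)_+$. After halving the observer's two kernels and rescaling its link, the network lies in $\mathcal I_4$, provided $C_1$ is large.

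We have $\int_{T/2}^T\mathbb E|S_t-\rho L|\,dt\le CBT$. By Markov's inequality and (6), there is a set of times of expected length $cT$ on which $|S_t-\rho L|\le CB$ and $\sigma/2\le|\xi_t|\le K\sigma$. Cover this range of $S_t$ by $O(B/\delta)$ intervals of length $\delta/2$. For some $\theta$ we obtain
$$V\ge cT\delta/B.\tag{9}$$

Let $\mathcal G_t$ be generated by $\omega$, the entire source and driver, and the controller up to time $t$. We claim that, for $t\ge B$ and every $\mathcal G_0$-measurable interval $A$ of length $2\delta$,
$$\mathbb P(S_t\in A\mid\mathcal G_{t-B})\le e^{-aB}+2bB\delta\le CB\delta.\tag{10}$$
To see this, let $\Psi(s)$ be the value $S_t$ would take if the controller's events were those before $s$ together with one at $s$. This process is $\mathcal G$-predictable, and it increases with slope at least $1/B$ on $(t-B,t)$. If the controller has an event in that interval, then $S_t=\Psi(s)$ at the last one. The expected number of its events with $\Psi(s)\in A$ is at most $b\cdot2\delta B$, and the probability of no event is at most $e^{-aB}$. This proves (10).

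By (10), $V\le CB\delta T$. To bound $Q$, condition on $\mathcal G_0$. Apply (10) twice when $s\ge B$ and $|s-t|\ge B$, and apply it once, at $t$, otherwise. With (7), this gives
$$Q\le CB^2\sigma^4\big(\delta^2T^2/m+\delta T\big).$$
By (8), the denominator in Lemma 9 is at most $CB^2\sigma^2\delta^3T$. With (9), we conclude that
$$\frac1T\mathbb E\|\hat\lambda-\lambda\|^2\ge\frac{c\,\sigma^2}{B^4\delta}\ge\frac{c\,(\Gamma_*/T)^{1/4}}{\log^6T}.$$
This proves the lower bound in (c). ∎

### C.4. Mixed Signs

Take $L=T/2$, $m=\lfloor T\rfloor$, $\kappa_0(s)=(1-s/L)_+$ and $\delta=C_1/\sqrt T$, with $C_1$ a large constant. The driver is Poisson with rate $(a+b)/2$. Since $\ell\asymp1$, property (D) holds and $\sigma\asymp T^{-1/2}$.

The controller has kernel $+1$ on the driver and $-1$ on itself. Its index is the integer $D_t=N^{\rm driver}[0,t)-N^{\rm controller}[0,t)$. Its rate is $a$ for $D_t\le-1$, is $b$ for $D_t\ge1$, and is linear in between. The observer has kernel $-\kappa_0$ on the controller. The network lies in $\mathcal M_3$, and integration by parts gives
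$$S_t=D_t-\frac1L\int_{t-L}^tD_s\,ds\qquad(t\ge T/2).$$

The process $D$ is an irreducible birth–death chain that drifts toward zero. For every small fixed $\beta>0$, its generator maps $\Phi(x)=\cosh(\beta x)$ to a function bounded above by $-c\Phi+C$. So $D$ has exponential moments that are bounded uniformly in time. This drift condition also implies $\Phi$-uniform ergodicity (Down et al., 1995). In particular, with $\bar D$ the stationary mean,
$$\big|\mathbb E[D_{s+x}\mid D_s]-\bar D\big|\le C\Phi(D_s)e^{-cx}.$$
It follows that $\mathbb E\big(L^{-1}\int_{t-L}^tD_s\,ds-\bar D\big)^2\le C/T$.

By (6) and Chebyshev's inequality, for each $t\ge T/2$ the following hold together with probability at least $c_1/2$:
$$\sigma/2\le|\xi_t|\le K\sigma,\qquad|D_t|\le C,\qquad|S_t-(D_t-\bar D)|\le\delta/4.$$
Here $D_t$ takes only a bounded number of values, so some $\theta\in\mathbb Z-\bar D$ has $V\ge cT$. By (7), $Q\le C\sigma^4T$. Since $\delta\asymp\sigma$, Lemma 9 gives $\mathbb E\|\hat\lambda-\lambda\|^2\ge cT$. This proves (d). ∎

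## D. Proof of Theorem 8

Now let $\Lambda=\log T$, $\eta=T^{-4}$, $m\asymp\sqrt T$ and $L_0=\lceil\sqrt T\rceil$. Take $1/h\asymp T^{1/3}$ to be an even integer. Lemmas 4–6 remain valid with this mesh. We drop the node label $v$.

**Approximation.** Let $\mathcal J$ consist of the $k$ heaviest cells with lag at most $L_0$, and let $w_*$ be the smallest weight in $\mathcal J$. Every weight outside $\mathcal J$ is at most $\max\{w_*,\kappa(L_0)\}$. If this number is zero, no weight needs to be rounded or sampled. Otherwise, rescale $\kappa$ and the argument of $g$ so that it equals $1$.

Keep the weights in $\mathcal J$ exactly, and apply Steps 1–3 of Lemma 3 to the others. On $\mathcal A$, the rounding error $J\eta N_T$ is at most $1/(R+1)$. We treat it as one more term $E_i$. Then (4) holds without its Lipschitz term, with $r$ replaced by $\max\{r,1\}$. The additional cost is at most $C\,\mathbb E\int_0^T\Delta_t(1)\,dt$, which we bound in two cases.

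- If $\kappa(L_0)=1$, Lemma 6 gives $\tilde O(\sqrt T)$.
- If $w_*=1$, then $\mathcal J$ witnesses the block $(0,k,L_0)$. Lemma 4 with $q=1/k$ gives $O(L_0+hT)$.

The block terms are $\tilde O(\sqrt T+hT)$, as in the proof of Theorem 7(a). Round the values of $g$ down to the grid $a+(b-a)h\mathbb Z$. The resulting functional satisfies $\mathbb E\|f-\lambda\|^2=\tilde O(T^{2/3})$.

**Counting.** The compressed index is $\sum_{j\in\mathcal J}w_jX_j(t)+\eta Y_t$. Here $Y_t$ is a combination of $\tilde O(m)$ features, with nonnegative integer coefficients summing to at most $T^6$. There are $\exp(\tilde O(m))$ choices of $\mathcal J$ and $Y$.

On $\mathcal A$, the vector $x_t=((X_j(t))_{j\in\mathcal J},Y_t)$ lies in $\mathcal X=(\mathbb Z\cap[0,T^8])^{k+1}$. We set $f_t=a$ when $x_t\notin\mathcal X$. On the finite set $\mathcal X$, the functional has the form
$$f=a+(b-a)h\sum_{i=1}^{1/h}\mathbb I[w\cdot x\ge\theta_i]$$
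for some real $w$ and $\theta_1,\dots,\theta_{1/h}$.

Such a function is determined by the trace of one homogeneous halfspace on the points $(x,-e_i)\in\mathbb R^{k+1+1/h}$, where the $e_i$ are the standard basis vectors. These halfspaces have VC dimension $k+1+1/h$, and there are $|\mathcal X|/h$ points. By Sauer's lemma, the number of traces is at most
$$(1+|\mathcal X|/h)^{k+1+1/h}=\exp\big(\tilde O(T^{2/3})\big).$$
All these functionals together form one finite family, which does not depend on the true model. Lemma 2 completes the proof. ∎

## References

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

Brémaud, P. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

Csiszár, I. and Shields, P. C. Redundancy rates for renewal and other processes. *IEEE Transactions on Information Theory*, 42, 1996.

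Donnet, S., Rivoirard, V., and Rousseau, J. Nonparametric Bayesian estimation for multivariate Hawkes processes. *The Annals of Statistics*, 48, 2020.

Down, D., Meyn, S. P., and Tweedie, R. L. Exponential and uniform ergodicity of Markov processes. *The Annals of Probability*, 23, 1995.

Erdős, P. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Han, Y., Jiang, T., and Wu, Y. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

Hansen, N. R., Reynaud-Bouret, P., and Rivoirard, V. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 21, 2015.

Hu, L., Tian, K., and Yang, C. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

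Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

Kalai, A. T. and Sastry, R. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Makovoz, Y. Random approximants and neural networks. *Journal of Approximation Theory*, 85, 1996.

Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16, 2015.

Sulem, D., Rivoirard, V., and Rousseau, J. Bayesian estimation of nonlinear Hawkes processes. *Bernoulli*, 30, 2024.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wang, Y., Xie, B., Du, N., and Song, L. Isotonic Hawkes processes. In *ICML*, 2016.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics*, 27, 1999.
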